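# Learning Context-Dependent Forecast Mixtures with Logarithmic Regret in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The right blend of weather models changes with the place, the season, the lead time and the set of models that have delivered a forecast. Logarithmic regret bounds for forecast mixtures, however, compare the learner with a single weight vector. We compete with *every* rule that maps contexts to mixtures. Suppose that the mean of the experts' error matrix is linear in $D$ known features. We give a polynomial-time algorithm with expected CRPS regret $O(D\ln T)$ for adversarial contexts. It needs no curvature, margin or overlap condition, and the number of experts appears only inside the logarithm. If the contexts are i.i.d., the experts' skill may change arbitrarily between rounds, and a second polynomial-time algorithm still has polylogarithmic regret. The first bound is optimal. It yields the minimax rates $N^2\ln T$ for $N$ experts with outages, and $T^{d/(d+s)}$ for skill that is $s$-smooth in $d$ covariates.

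## 1 Introduction & Context

Prediction with expert advice gives strong guarantees for combining probabilistic forecasts under the continuous ranked probability score (CRPS). V'yugin & Trunov (2021) obtain constant regret against the best of $N$ experts. Anonymous (2027), our starting point, obtains $O(N\ln T)$ against the best fixed mixture; see also Dhanuka et al. (2026).

Working systems ask for more than a fixed mixture. The system of Anonymous (2027) uses a neural network to vary the weights with location and lead time, and it masks the models that are missing on a given day. Its regret bound does not say whether this dependence on context has been learned well. That is the question we study.

The difficulty is computational. Outages alone create $2^N-1$ contexts, each with its own best mixture. Even when the experts' errors follow a linear model, the best weights are a nonlinear and possibly discontinuous function of its parameter. Aggregating over a grid of parameters takes exponential time.

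We show that the logarithmic rate is attainable in polynomial time. Our main tool is a Kalman filter that chooses its own noise covariance in every round by solving a convex program. The same program supplies the regularizer for the mixture weights.

Section 2 gives the model, the algorithms and the theorems. Section 3 applies them, and Section 4 concludes. Earlier work and all proofs are in the Appendix.

## 2 Problem Formulation & Theoretical Results

**Forecasts and contexts.** There are $N$ experts and $T\ge2$ rounds, and observations lie in $[a,b]$. Round $t$ begins with a context $x_t$, which determines a nonempty set $A_t=A(x_t)\subseteq[N]$ of awake experts. These issue CDFs $F_{i,t}$ on $[a,b]$, the learner issues $\hat F_t$, and $y_t$ is revealed. Forecasts of sleeping experts are never seen.

**Loss.** Put $\langle g,h\rangle=\frac1{b-a}\int_a^b gh$ and $\mathbf 1_y(z)=\mathbf 1\{z\ge y\}$, so that $\mathrm{CRPS}(F,y)=(b-a)\|F-\mathbf 1_y\|^2$. The *error matrix*
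$$G_t=\big(\langle F_{i,t}-\mathbf 1_{y_t},\,F_{j,t}-\mathbf 1_{y_t}\rangle\big)_{i,j\in A_t}$$
is positive semidefinite, with diagonal entries at most 1. If the weights $p$ sum to one and $F_t^p=\sum_ip_iF_{i,t}$, then
$$\mathrm{CRPS}(F_t^p,y_t)=(b-a)\,p^\top G_t\,p. \tag{1}$$

**Regret.** A *rule* $\pi$ is any measurable map sending each context $x$ to a probability vector on $A(x)$. We define
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\mathrm{CRPS}(\hat F_t,y_t)-\inf_\pi\ \mathbb E\sum_{t=1}^T\mathrm{CRPS}\big(F_t^{\pi(x_t)},y_t\big).$$

**Model.** The learner knows features $\phi_{ij}(x)=\phi_{ji}(x)\in\mathbb R^D$ of norm at most 1. Let $X_x\theta$ be the matrix $(\phi_{ij}(x)^\top\theta)_{i,j\in A(x)}$, and write $X_t=X_{x_t}$. Parameters have norm at most a known $B\ge1$. We consider two settings.

- **(A) Arbitrary contexts.** Contexts may depend on the past in any way, and $\mathbb E[G_t\mid\text{past},x_t]=X_t\theta$ for an unknown $\theta$.
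- **(B) Arbitrary drift.** Rounds are independent and the contexts have a common unknown law $\mu$. We have $\mathbb E[G_t\mid x_t]=X_t\theta_t$ for an arbitrary unknown fixed sequence $\theta_1,\dots,\theta_T$.

We identify an $n\times n$ matrix with the vector of its stacked columns when convenient. For an $n^2\times n^2$ matrix $C$, let $C_{[j]}$ be its $j$th diagonal $n\times n$ block. The matrix $I\otimes S$ is block diagonal with blocks $S$, and $\|v\|_S^2=v^\top Sv$.

The idea behind the first algorithm is as follows. Where experts nearly agree, the loss is nearly flat, and an estimation error of order $t^{-1/2}$ can cost $t^{-1/2}$ per round. The noise in those directions is also small, so suitably weighted least squares can do better. The right weights are unknown, and we use the least informative noise covariance compatible with the current estimate.

**Algorithm 1** (parameters $\gamma,\epsilon>0$). Start from $\hat\theta_1=0$ and $P_1=\gamma I$. In round $t$:

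1. Put $\hat\Sigma=X_t\hat\theta_t$ and $K=X_tP_tX_t^\top$.
2. With $f(C)=\ln\det(I+C^{-1}K)$, minimize $f(C)+r/3$ over symmetric $C,S$ and real $r$, subject to the following for all $j\in A_t$:
$$I\otimes S\preceq C,\quad C_{[j]}\preceq2S,\quad S\succeq\epsilon I,\quad S\succeq\hat\Sigma,\quad S_{jj}\le\hat\Sigma_{jj}+r, \tag{2}$$
$$K_{[j]}\preceq S. \tag{3}$$
3. Let $p$ minimize $p^\top Sp$ over probability vectors on $A_t$. Output $F_t^p$.
4. Observe $G_t$, and update
$$\hat\theta_{t+1}=\hat\theta_t+P_tX_t^\top(C+K)^{-1}(G_t-\hat\Sigma),\qquad P_{t+1}^{-1}=P_t^{-1}+X_t^\top C^{-1}X_t.$$

**Theorem 1 (Arbitrary contexts).** *In setting (A), let $\mathcal I_T=\ln\det\big(I+\frac\gamma\epsilon\sum_tX_t^\top X_t\big)$. Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le(b-a)\big(72\,\mathbb E\,\mathcal I_T+32\|\theta\|^2/\gamma+40\,\epsilon T\big). \tag{4}$$
*With $\gamma=B^2$ and $\epsilon=1/T$, it runs in polynomial time and*
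$$\mathrm{Reg}_T\le72(b-a)\Big(1+D\ln\big(1+B^2N^2T^2/D\big)\Big). \tag{5}$$

Bound (4) also holds for features in $\ell^2$. In that case $\hat\Sigma$ and $K$ are computed from inner products, as in Gaussian process regression.

For setting (B), we apply Algorithm 1 to the shuffled past and then learn a Newton-type correction to its weights.

**Algorithm 2.** After each round $\tau$, create $\lceil\log_2T\rceil$ *candidates* by steps 1–3, with independent randomness.

1. Shuffle the first $\tau$ rounds uniformly, and draw $k$ uniformly from $\{1,\dots,\lceil\tau/5\rceil\}$. Run Algorithm 1 on the first $k-1$ shuffled rounds, with $\gamma=B^2$ and $\epsilon=544N^{3/2}D/\tau$, and freeze its state.
2. At any context $x$, the frozen algorithm produces $p(x)$, $S(x)$ and the value $f(x)$. Set
$$U(x)=\begin{cases}\tau\,(S(x)+Nf(x)I),&f(x)\le1/3,\\ \tau NI,&f(x)>1/3.\end{cases}$$
For $\psi\in\mathbb R^D$, let $u_\psi(x)$ be the zero-sum vector, linear in $\psi$, defined by
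$$v^\top U(x)\,u_\psi(x)=v^\top(X_x\psi)\,p(x)\quad\text{for all zero-sum }v. \tag{6}$$
3. In round $t>\tau$, put $M_t\psi=-\sum_iu_\psi(x_t)_iF_{i,t}$. With $\rho=(10^5BT)^{-2}$, let $\psi_t$ minimize
$$\rho\|\psi\|^2+\sum_{\tau<s<t}\big\|F_s^{p(x_s)}+M_s\psi-\mathbf 1_{y_s}\big\|^2+\|M_t\psi\|^2.$$
The candidate issues the $L^2$ projection of $F_t^{p(x_t)}+M_t\psi_t$ onto the CDFs.

The learner forecasts arbitrarily in round 1, and afterwards issues the weighted mean of the candidates. Each candidate enters with weight 1. After a round in which it scores $\ell$ and the learner scores $\hat\ell$, its weight is multiplied by $\exp\big((\hat\ell-\ell)/(2(b-a))\big)$.

**Theorem 2 (Arbitrary drift).** *In setting (B), Algorithm 2 satisfies*
$$\mathrm{Reg}_T=O\big((b-a)\,N^5D^3\ln^3(2BNT)\big).$$
*It runs in polynomial time when the experts' forecasts are finite ensembles.*

The next result applies to all forecasters, whether or not they are efficient or issue mixtures.

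**Theorem 3 (Lower bound).** *Let $D\ge2$, $N=2$ and $B=\sqrt D$. There are features such that every forecaster has $\mathrm{Reg}_T=\Omega\big((b-a)D\ln(1+T/D)\big)$ on some instance satisfying both (A) and (B).*

## 3 Examples and Consequences

**Outages.** Let the context be the awake set, and let the parameter list the entries of the full mean error matrix. Then $D=N(N+1)/2$ and $B=N$, and linearity is automatic. The benchmark uses a separate best mixture for each awake set.

**Corollary 4.** *For $N\ge4$ experts with outages, the following hold.*

1. *Suppose that the daily tuples of forecasts and observation are i.i.d., and each awake set is chosen arbitrarily from the past. Then Algorithm 1 has regret $O((b-a)N^2\ln(NT))$.*
2. *Suppose that the forecasts and observations are arbitrary fixed sequences, and the awake sets are i.i.d. from any unknown law. Then Algorithm 2 has regret $O((b-a)N^{11}\ln^3(NT))$.*
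3. *Even if the tuples and the awake sets are independent i.i.d. sequences, every forecaster has worst-case regret $\Omega((b-a)N^2\ln(1+T/N^6))$.*

For $T\ge N^7$, outages therefore raise the optimal rate from $N\ln T$ to $N^2\ln T$ in the setting of part 1.

**Weather regimes.** Suppose that the conditional law of the forecasts and observation is $\sum_{k\le m}\alpha_k(x)Q_k$, with known probabilities $\alpha_k(x)$ and unknown laws $Q_k$. The probabilities might interpolate between seasons or terrain types. Then (A) holds with $D=mN(N+1)/2$, including outages.

**Smooth skill.** No finite-dimensional model is needed. Let the context consist of an awake set and a point $z$ of the $d$-dimensional torus. Suppose that the conditional mean of $G_t$ is the awake block of a matrix $\Sigma(z_t)$.

**Corollary 5.** *Let the entries of $\Sigma(\cdot)$ lie in the unit ball of the Sobolev space $H^s$, for an integer $s>d/2$. With suitable $\gamma,\epsilon$, Algorithm 1 has regret $O_{d,s}\big((b-a)N^2T^{d/(d+s)}\big)$ for arbitrary contexts. The order in $T$ is optimal for every $N\ge2$.*

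## 4 Conclusion

Under a linear model for the experts' errors, the best context-dependent mixture can be learned efficiently at the optimal logarithmic rate. With i.i.d. contexts, polylogarithmic regret survives arbitrary changes in skill. Our guarantees hold in expectation, and we report no experiments. We do not expect the exponents in Theorem 2 to be optimal.

# Appendix

We rescale throughout so that $b-a=1$, and write $\Lambda_0=D\ln(1+B^2N^2T^2/D)$.

## A Proof of Theorem 1

After reviewing earlier work, we state three lemmas and deduce the theorem. The lemmas are proved last.

### A.1 Literature Review and Motivation

Choosing weights from an estimated error matrix goes back to Bates & Granger (1969). Hu et al. (2022) prove fast rates for estimate-then-optimize methods in contextual linear optimization under a margin condition, which we do not assume.

For sleeping experts, Freund et al. (1997) compare with one weight vector renormalized over the awake set. Kanade & Steinke (2014) show that, for linear losses, competing with the best ranking is as hard as agnostically learning disjunctions when losses and awake sets are both adversarial. This motivates our two settings. For i.i.d. awake sets and linear losses, the efficient algorithms of Neu & Valko (2014) and Schneider & Zimmert (2023) have regret polynomial in $T$. For regression with missing covariates, Ayme et al. (2022) allow more general missingness than Corollary 4, and their worst-case rates are exponential in the dimension.

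Several ingredients are borrowed. Least favourable covariances appear in robust filtering (Verdú & Poor, 1984) and in information theory (Diggavi & Cover, 2001). Zhou & Gu (2022) inflate an estimated scalar variance by its uncertainty in weighted regression. Step 3 of Algorithm 2 is the forecaster of Vovk (2001) and Azoury & Warmuth (2001). The pooling of restarted learners follows Freund et al. (1997) and Hazan & Seshadhri (2009). To our knowledge, the program (2)–(3), Lemma 7 and the phase argument of Appendix B are new.

### A.2 Auxiliary results, and proof of Theorem 1

**Lemma 6 (Column bound).** *If $G\succeq0$ and $G_{jj}\le1$, then $(Ge_j)(Ge_j)^\top\preceq G$.*

Fix a round of Algorithm 1 and a parameter $\theta$ with $\Sigma=X_t\theta\succeq0$. Let $(C,S,r)$ be the solution in step 2, and set
$$f=f(C),\qquad\Delta=\Sigma-\hat\Sigma,\qquad w=\|\Delta\|^2_{(C+K)^{-1}},$$
$$J=\Delta S^{-1}\Delta,\qquad Q=C^{-1}-(C+K)^{-1},\qquad V_t=\|\theta-\hat\theta_t\|^2_{P_t^{-1}}.$$

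**Lemma 7 (Properties of the program).**

1. *For all $j$, $J_{jj}\le3w$. For all $s>0$, $\Delta\preceq\frac s2S+\frac1{2s}J$.*
2. *If $\Omega\succeq0$ and $\Omega_{[j]}\preceq\Sigma$ for all $j$, then $\operatorname{tr}(Q\Omega)\le\frac12(3f+w+\epsilon)$.*
3. *If $f\le1/3$, then every probability vector $q$ satisfies*
$$p^\top\Sigma p-q^\top\Sigma q+\tfrac12\|p-q\|_S^2\le8(f+w+\epsilon).$$

The next lemma allows a small bias $Z$, which is needed only for Theorem 2.

**Lemma 8 (Progress of the filter).** *We have $w\le fV_t$. Suppose also that, given the past and the context, $G_t$ has mean $\Sigma+Z$, where*
$$Z\preceq\tfrac14\Sigma,\qquad(Ze_j)(Ze_j)^\top\preceq\frac{\epsilon}{136N^{3/2}}\,\Sigma\quad\text{for all }j. \tag{7}$$
*Then the conditional mean of $V_{t+1}$ is at most $V_t-\frac14w+2f+\epsilon$.*

*Proof of Theorem 1.* The determinant lemma and $C_t\succeq\epsilon I$ give
$$\sum_tf_t=\ln\det\Big(I+\gamma\sum_tX_t^\top C_t^{-1}X_t\Big)\le\mathcal I_T. \tag{8}$$
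Summing Lemma 8 with $Z=0$ gives
$$\sum_t\mathbb Ew_t\le4\|\theta\|^2/\gamma+8\,\mathbb E\,\mathcal I_T+4\epsilon T.$$

By (1), the conditional regret in round $t$ against any rule is at most $8(f_t+w_t+\epsilon)$. This is Lemma 7(3) when $f_t\le1/3$, and otherwise it holds because losses lie in $[0,1]$. Summing proves (4).

Finally, $\operatorname{tr}(X_t^\top X_t)\le N^2$, so the AM–GM inequality gives
$$\mathcal I_T\le D\ln\big(1+\gamma N^2T/(\epsilon D)\big). \tag{9}$$
This proves (5). The running time is treated in A.3. □

### A.3 Proofs of auxiliary results, and running time

*Proof of Lemma 6.* By Cauchy–Schwarz, $(v^\top Ge_j)^2\le G_{jj}\,v^\top Gv$ for every $v$. □

*Proof of Lemma 7.* The program is feasible: take $S$ to be a large multiple of $I$, $C=\frac32I\otimes S$, and $r$ large. Its sublevel sets are compact, so a minimizer exists. We have $\nabla f(C)=-Q$ and $Q\succeq0$. If $\lambda_i\ge0$ are the eigenvalues of $C^{-1}K$, then
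$$\operatorname{tr}(QC)=\operatorname{tr}\big((C+K)^{-1}K\big)=\sum_i\frac{\lambda_i}{1+\lambda_i}\le\sum_i\ln(1+\lambda_i)=f. \tag{10}$$

*Part 1.* For $M\succ0$ we have $\|v\|^2_{M^{-1}}=\sup_u(2u^\top v-u^\top Mu)$. Restricting $u$ to block $j$ shows that this is at least $\|v_j\|^2_{(M_{[j]})^{-1}}$. Take $M=C+K$, whose diagonal blocks are at most $3S$. Then $J_{jj}=\|\Delta e_j\|^2_{S^{-1}}\le3w$. The second claim follows by expanding $(sS-\Delta)S^{-1}(sS-\Delta)\succeq0$.

*Part 2.* Let $R=S-\hat\Sigma\succeq0$. Part 1 with $s=1$ gives
$$\tfrac23\Sigma\preceq\hat\Sigma+\tfrac13R+\tfrac13J.$$
For $\alpha\in\{\frac13,1\}$, define
$$S'=\hat\Sigma+\alpha R+\tfrac13J+\epsilon I,\qquad C'=I\otimes S'+\tfrac23\Omega,\qquad r'=\alpha r+w+\epsilon.$$
Since $S'\succeq\frac23\Sigma+\epsilon I$ and $J_{jj}\le3w$, this triple satisfies (2). Whenever small steps from $(C,S,r)$ toward it also preserve (3), first-order optimality and (10) give
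$$\tfrac23\operatorname{tr}(Q\Omega)\le\operatorname{tr}(QC')\le f+\tfrac13(r'-r). \tag{11}$$
For $\alpha=1$ we have $S'\succeq S$, so (3) is preserved. Then (11) is the claim.

*Part 3.* If $f\le1/3$, then $K\preceq(e^{1/3}-1)C\preceq\frac25C$, and so $K_{[j]}\preceq\frac45S$. Thus (3) is slack, and (11) also holds for $\alpha=1/3$. With $\Omega=0$ it gives
$$r\le\tfrac92f+\tfrac32(w+\epsilon). \tag{12}$$

Put $z=\|p-q\|_S$, and decompose $\Sigma=S-R+\Delta$. Optimality of $p$ gives $p^\top Sp-q^\top Sq\le-z^2$. All entries of $R\succeq0$ are at most $r$, so $q^\top Rq-p^\top Rp\le r$. Finally,
$$p^\top\Delta p-q^\top\Delta q=(p-q)^\top\Delta(p+q)\le z\sum_j(p_j+q_j)\sqrt{J_{jj}}\le2z\sqrt{3w}.$$
The left side of part 3 is therefore at most $r+2z\sqrt{3w}-z^2/2\le r+6w$. Now apply (12). □

*Proof of Lemma 8.* Since $\Delta=X_t(\theta-\hat\theta_t)$, we have $w\le V_t\operatorname{tr}((C+K)^{-1}K)\le fV_t$ by (10).

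Let $\xi=G_t-\Sigma$. Woodbury's identity gives
$$\theta-\hat\theta_{t+1}=P_{t+1}\big(P_t^{-1}(\theta-\hat\theta_t)-X_t^\top C^{-1}\xi\big),\qquad P_{t+1}X_t^\top C^{-1}=P_tX_t^\top(C+K)^{-1}.$$
Expanding the squared norm, we obtain
$$V_{t+1}=V_t-w-2\Delta^\top(C+K)^{-1}\xi+\xi^\top Q\xi.$$
Let $\Omega$ be the conditional covariance of $\xi$, and let $z=\|Z\|_{C^{-1}}$. Both $Q$ and $(C+K)^{-1}$ are at most $C^{-1}$. Hence, conditionally,
$$\mathbb EV_{t+1}\le V_t-w+2z\sqrt w+z^2+\operatorname{tr}(Q\Omega)\le V_t-\tfrac{15}{16}w+17z^2+\operatorname{tr}(Q\Omega). \tag{13}$$

By Lemma 6, $\Omega_{[j]}\preceq\Sigma+Z\preceq\frac54\Sigma$. Lemma 7(2) then gives $\operatorname{tr}(Q\Omega)\le\frac58(3f+w+\epsilon)$.

To bound $z$, note that $\Sigma\preceq S+\Delta$ and $\|S^{-1/2}\Delta S^{-1/2}\|_F^2=\operatorname{tr}(S^{-1}J)\le3Nw/\epsilon$. Thus $\Sigma\preceq(1+\sqrt{3Nw/\epsilon})S$. From $C\succeq I\otimes S$ and (7),
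$$z^2\le\sum_j\|Ze_j\|^2_{S^{-1}}\le\frac{\epsilon+\sqrt{3\epsilon w}}{136}\le\frac{5\epsilon+w}{272}.$$
Substituting both estimates into (13) gives $\mathbb EV_{t+1}\le V_t-\frac14w+\frac{15}8f+\frac{15}{16}\epsilon$. □

**Running time.** The formula $f(C)=\int_0^1\operatorname{tr}(K(C+sK)^{-1})\,ds$ shows that $f$ is convex. Step 2 is therefore a strictly feasible convex program with semidefinite constraints in $O(N^4)$ variables. Step 3 is a convex quadratic program.

Exact solutions are unnecessary. As a ridge regression estimate, $\hat\theta_t$ satisfies $\|\hat\theta_t\|^2\le\gamma TN^2/\epsilon$. So the comparison points above are polynomially bounded, as are the second derivatives of $f$ on $C\succeq\epsilon I$. The steps used for (11) remain feasible up to step size $1/5$. Feasible solutions of sufficiently small inverse-polynomial error thus satisfy our first-order inequalities up to $T^{-2}$, which adds $O(1)$ to the regret. The ellipsoid method finds such solutions in polynomial time.

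## B Proof of Theorem 2

We divide time into phases. Each phase costs little. A phase that ends because the near-optimal rules have drifted apart costs nothing in expectation, since the correction in step 3 profits from the drift. Only a few phases end for another reason.

### B.1 Auxiliary results, and proof of Theorem 2

After discarding a $\mu$-null set of contexts, every $X_x\theta_t$ is positive semidefinite with diagonal entries at most 1. Write $\mathbb E_x$ for the mean over a fresh context, and set
$$L(\pi;\vartheta)=\mathbb E_x\,\pi(x)^\top(X_x\vartheta)\pi(x),\qquad\Phi(\vartheta)=\min_\pi L(\pi;\vartheta),\qquad\Theta_\tau=\sum_{t\le\tau}\theta_t.$$
The benchmark in the regret is $\Phi(\Theta_T)$. We allow randomized rules, with $\mathbb E_x$ averaging over their randomness too. This does not change $\Phi$.

Let $\Lambda=c_0N^{5/2}D\ln(2BNT)$, where $c_0$ is a sufficiently large absolute constant.

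**Lemma 9 (Quality of a candidate).** *Consider a candidate created after round $\tau$. There is an event $\mathcal E$ of probability at least $1/2$, depending only on its shuffle, and a variable $W\ge0$, determined at its creation, with $\mathbb E[W\mid\mathcal E]\le\Lambda$. For all $x$ and all rules $\pi$,*
$$X_x\Theta_\tau+I\preceq\sqrt W\,U(x), \tag{14}$$
$$L(p;\Theta_\tau)-L(\pi;\Theta_\tau)+\tfrac12\mathbb E_x\|p(x)-\pi(x)\|^2_{U(x)}\le W. \tag{15}$$

**Lemma 10 (Following a candidate).** *For every candidate created after round $\tau$, every $\tau'>\tau$ and every $\|\psi\|\le10^5BT$,*
$$\sum_{t=\tau+1}^{\tau'}\mathrm{CRPS}(\hat F_t,y_t)\le\Lambda+\sum_{t=\tau+1}^{\tau'}\|p(x_t)-u_\psi(x_t)\|^2_{G_t}.$$

*Proof of Theorem 2.* Put $\lambda=10^5$ and $\eta=1/(\lambda\sqrt{2\Lambda})$.

*The phases.* We split rounds $2,\dots,T$ deterministically. Suppose that a phase begins after round $\tau$. Let $\pi^*$ minimize $L(\cdot;\Theta_\tau)$, and define
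$$g(\pi)=L(\pi;\Theta_\tau)-\Phi(\Theta_\tau),\qquad\omega(\Gamma)=\sup_{g(\pi)\le\Lambda}|L(\pi;\Gamma)-L(\pi^*;\Gamma)|.$$
End the phase at the first $\tau'>\tau$ at which $\tau'=T$ or $\Gamma=\Theta_{\tau'}-\Theta_\tau$ satisfies one of the following:

- (i) $X_x\Gamma\not\preceq\eta\,(X_x\Theta_\tau+I)$ for some $x$;
- (ii) $\omega(\Gamma)\ge\Lambda/2$.

The *cost* of the phase is the learner's expected loss in it, minus $\Phi(\Theta_{\tau'})-\Phi(\Theta_\tau)\ge0$. The regret is at most 1 plus the sum of the costs.

*Every phase costs at most $5\Lambda$.* One round changes $\omega$ by at most 1, so $\omega(\Gamma)\le\Lambda$. If $g(\pi)>\Lambda$, consider the rule that follows $\pi$ with probability $\Lambda/g(\pi)$ and $\pi^*$ otherwise. Its gap is $\Lambda$, so linearity gives, for every $\pi$,
$$|L(\pi;\Gamma)-L(\pi^*;\Gamma)|\le\Lambda+g(\pi).$$
It follows that $\Phi(\Theta_{\tau'})-\Phi(\Theta_\tau)\ge L(\pi^*;\Gamma)-\Lambda$.

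Select the first candidate created after round $\tau$ for which $\mathcal E$ holds. None exists with probability at most $1/T$, and that case adds at most 1 to the cost. The shuffles are independent of each other and of the data, so the selected candidate has the conditional law in Lemma 9. By (15), $g(p)\le W$, and hence
$$L(p;\Gamma)\le\Phi(\Theta_{\tau'})-\Phi(\Theta_\tau)+2\Lambda+W. \tag{16}$$

Later rounds are independent of the candidate. For any $\psi$ determined at its creation, the last sum in Lemma 10 therefore has conditional mean $L(p-u_\psi;\Gamma)$. Taking $\psi=0$ bounds the cost by $4\Lambda+1\le5\Lambda$.

*If (ii) holds and (i) does not, the cost is at most zero.* With probability at least $1/4$, the selected candidate exists and has $W\le2\Lambda$. On this event we take $\psi=\lambda\Gamma$ instead of $0$.

By (14) and the failure of (i), $X_x\Gamma\preceq U(x)/\lambda$ for all $x$. Let $u=u_\Gamma$ and $H=\mathbb E_x\|u(x)\|^2_{U(x)}$. Then (6) gives
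$$L(p-\lambda u;\Gamma)=L(p;\Gamma)-2\lambda H+\lambda^2\,\mathbb E_x\|u(x)\|^2_{X_x\Gamma}\le L(p;\Gamma)-\lambda H. \tag{17}$$

We next bound $H$ from below. If $g(\pi)\le\Lambda$, then (15) gives $\mathbb E_x\|\pi-p\|_U^2\le2(W+\Lambda)\le6\Lambda$. Expand $L(\pi;\Gamma)$ around $p$, and use (6) with $v=\pi(x)-p(x)$. By Cauchy–Schwarz,
$$|L(\pi;\Gamma)-L(p;\Gamma)|\le2\sqrt{6\Lambda H}+6\Lambda/\lambda.$$
This applies to $\pi^*$ as well, so
$$\Lambda/2\le\omega(\Gamma)\le4\sqrt{6\Lambda H}+12\Lambda/\lambda.$$
Thus $H\ge\Lambda/1536$. By (17), the bound on the cost falls by at least $\lambda\Lambda/(4\cdot1536)>5\Lambda$.

*Few phases satisfy (i).* Let $\Gamma_1,\Gamma_2,\dots$ be the increments of the phases, and put $Y_k=N^{-2}I+\sum_{j<k}\Gamma_j\Gamma_j^\top$. If phase $k$ satisfies (i), choose a context $x$ and a unit vector $v$ that witness it. Define $h\in\mathbb R^D$ by $h^\top\vartheta=v^\top(X_x\vartheta)v$. Then $\|h\|\le N$ and every $h^\top\theta_t$ is nonnegative, so
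$$h^\top\Gamma_k>\eta\Big(1+\sum_{j<k}h^\top\Gamma_j\Big)\ge\eta\|h\|_{Y_k}.$$
Hence $\|\Gamma_k\|_{Y_k^{-1}}>\eta$, and $\det Y_{k+1}\ge(1+\eta^2)\det Y_k$.

Since $\sum_k\|\Gamma_k\|^2\le B^2T^2$, the log determinant grows by at most $\Lambda_0$ in total. At most $2\Lambda_0/\eta^2=4\lambda^2\Lambda\Lambda_0$ phases therefore satisfy (i). Allowing also for the last phase,
$$\mathrm{Reg}_T\le1+5\Lambda\,(1+4\lambda^2\Lambda\Lambda_0),$$
which is the stated bound.

Algorithm 2 maintains at most $T\lceil\log_2T\rceil$ candidates. For finite ensembles, each needs only Algorithm 1, linear algebra and bounded isotonic regression. The running time is therefore polynomial. □

### B.2 Proofs of auxiliary results

*Proof of Lemma 9.* Let $m=\lceil\tau/5\rceil$ and $\theta=\Theta_\tau/\tau$. Imagine running Algorithm 1 for $m$ shuffled rounds. Let $\bar\theta_k$ be the mean of the parameters not used before step $k$. The context at step $k$ has law $\mu$, independently of the earlier steps and of the index drawn. Given the earlier indices, their data and this context $x$, the error matrix therefore has mean
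$$\Sigma+Z,\qquad\text{where }\Sigma=X_x\theta,\quad Z=X_x(\bar\theta_k-\theta).$$
At least $4\tau/5$ parameters remain, so $\Sigma+Z\preceq\frac54\Sigma$.

Let $\Xi=\frac1\tau\sum_{t\le\tau}(\theta_t-\theta)(\theta_t-\theta)^\top$, and put $\beta_k=\|\bar\theta_k-\theta\|^2_{\Xi^+}$, where $\Xi^+$ is the pseudoinverse. The sequence $\bar\theta_k$ is a martingale. The variance formula for sampling without replacement gives $\mathbb E\beta_m\le2D/\tau$. Define
$$\mathcal E_k=\Big\{\max_{i\le k}\beta_i\le4D/\tau\Big\},\qquad\mathcal E=\mathcal E_m.$$
The event $\mathcal E_k$ is determined before step $k$, and Doob's inequality gives $\mathbb P(\mathcal E)\ge1/2$.

By Lemma 6, each diagonal block of $X_x\Xi X_x^\top$ is at most $\Sigma$. Since $(\bar\theta_k-\theta)(\bar\theta_k-\theta)^\top\preceq\beta_k\Xi$, we get $(Ze_j)(Ze_j)^\top\preceq\beta_k\Sigma$. By our choice of $\epsilon$, condition (7) thus holds on $\mathcal E_k$.

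By (8) and (9), $\sum_{k\le m}f_k\le\Lambda_0$. Put $\Lambda_1=1+2\Lambda_0+\epsilon m$. Multiplying Lemma 8 by the decreasing indicators $\mathbf 1_{\mathcal E_k}$ and summing gives
$$\mathbb E[\mathbf 1_{\mathcal E_k}V_k]\le\Lambda_1,\qquad\sum_{k\le m}\mathbb E[\mathbf 1_{\mathcal E_k}(f_k+w_k+\epsilon)]\le5\Lambda_1.$$
For the state frozen at the random index $k$, define
$$W=9(1+V_k)+9N\tau\,\mathbb E_x[f(x)+w(x)+\epsilon].$$
Since $\mathcal E\subseteq\mathcal E_k$ and $\tau/m\le5$, we obtain $\mathbb E[W\mid\mathcal E]=O(N\Lambda_1)$. This is at most $\Lambda$ when $c_0$ is large.

It remains to check (14) and (15). Note that $U(x)\succeq I$, because $\tau\epsilon\ge1$. Suppose first that $f(x)\le1/3$, and put $s=\sqrt{1+V_k}$. Lemmas 7(1) and 8 give $J\preceq3NwI\preceq3s^2NfI$, and so
$$\Sigma\preceq S+\tfrac s2S+\tfrac1{2s}J\preceq\tfrac{3s}2(S+NfI).$$
Thus $\tau\Sigma+I\preceq3sU$. If $f(x)>1/3$, the same inequality follows from $\Sigma\preceq NI$. This proves (14).

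Next, for every probability vector $q$,
$$p^\top\Sigma p-q^\top\Sigma q+\tfrac1{2\tau}\|p-q\|_U^2\le9N(f+w+\epsilon).$$
When $f\le1/3$, this follows from Lemma 7(3) and $\|p-q\|_2^2\le2$. Otherwise the left side is at most $1+N\le6Nf$. Multiplying by $\tau$ and averaging proves (15). □

*Proof of Lemma 10.* The map $F\mapsto\exp(-\|F-\mathbf 1_y\|^2/2)$ is concave where $\|F-\mathbf 1_y\|\le1$. A weight update therefore never increases the total weight, and no weight exceeds the number of candidates created. So the learner's loss on rounds $\tau+1,\dots,\tau'$ exceeds the candidate's by at most $2\ln(T\lceil\log_2T\rceil)$.

Projection onto the CDFs only lowers the candidate's loss, so we may omit it. Put
$$r_t=\mathbf 1_{y_t}-F_t^{p(x_t)},\qquad Y_t=\rho I+\sum_{\tau<s\le t}M_s^*M_s,\qquad h_t=\sum_{\tau<s\le t}M_s^*r_s.$$
Then $\psi_t=Y_t^{-1}h_{t-1}$. The minimum of $\rho\|\psi\|^2+\sum_{\tau<s\le t}\|r_s-M_s\psi\|^2$ equals $\sum_{\tau<s\le t}\|r_s\|^2-\|h_t\|^2_{Y_t^{-1}}$. The loss in round $t$, minus the increase of this minimum, is
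$$\|M_t\psi_t\|^2-h_{t-1}^\top(Y_{t-1}^{-1}-Y_t^{-1})h_{t-1}+\|M_t^*r_t\|^2_{Y_t^{-1}}.$$
The first two terms have nonpositive sum, because $Y_{t-1}^{-1}-Y_t^{-1}\succeq Y_t^{-1}M_t^*M_tY_t^{-1}$. Since $\|r_t\|\le1$, the third is at most $\operatorname{tr}(Y_t^{-1}M_t^*M_t)\le\ln(\det Y_t/\det Y_{t-1})$.

By (6) and $U\succeq I$, we have $\|u_\psi\|_2\le\sqrt N\|\psi\|$, and so $\|M_t\|\le N$. The candidate's regret against $\psi$ is therefore at most $1+D\ln(1+N^2T/\rho)$. The two overheads add up to at most $\Lambda$, and $\|r_t-M_t\psi\|^2=\|p(x_t)-u_\psi(x_t)\|^2_{G_t}$. □

## C Minimax optimality, and proofs of the corollaries

In our lower bounds $y_t\in\{a,b\}$, and the best mixture is the true conditional law of $y_t$. Suppose that this law gives probability $\zeta$ to $b$. By Jensen's inequality, any forecast $\hat F$ has excess expected loss at least $(\hat\zeta-\zeta)^2$, where $\hat\zeta=1-\int_a^b\hat F$.

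*Proof of Theorem 3.* Draw contexts uniformly from $[m]$, and let each round be *live* independently with probability $\kappa$. In a live round with context $k$, the experts are point masses at $a$ and $b$, and $y_t=b$ with probability $\zeta_k$. In other rounds, both experts and the observation are at $a$. The mean error matrix is $\kappa\operatorname{diag}(\zeta_k,1-\zeta_k)$, which is linear in $2m$ coordinate features.

Give the $\zeta_k$ independent uniform priors. After $n$ live rounds at a context, the Bayes squared error is $1/(6(n+2))$. Jensen's inequality in $n$ bounds the average regret below by
$$\sum_{t=1}^T\frac{\kappa}{6(\kappa(t-1)/m+2)}\ge\frac m6\ln\Big(1+\frac{\kappa T}{2m}\Big). \tag{18}$$
Take $\kappa=1$ and $m=\lfloor D/2\rfloor$. □

*Proof of Corollary 4.* Parts 1 and 2 are Theorems 1 and 2. For part 3, let $m=\binom{N-1}2\ge3$, and give each pair $e\subset[N-1]$ a parameter $\zeta_e\in[0,1]$. Generate each round as follows.

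- Draw independent signs $\xi_1,\dots,\xi_{N-1}$ with mean $1/2$. Choose a uniform pair $e=\{i<j\}$ and, with probability $\zeta_e$, replace $\xi_j$ by $\xi_i$.
- Draw an independent uniform sign $Y$, and identify $-1,+1$ with $a,b$. The observation is $Y$. Expert $i<N$ is a point mass at $\sigma_i=Y\xi_i$, and expert $N$ is uniform on $\{a,b\}$.
- Independently, wake expert $N$ and a uniform pair from $[N-1]$.

Suppose that the awake pair is $e=\{i,j\}$, and put $\varrho=\frac14+\frac{3\zeta_e}{4m}\in[\frac14,\frac12]$. Then $(\xi_i,\xi_j)$ takes the values $++$, $--$, $+-$, $-+$ with probabilities
$$\frac{2+\varrho}4,\qquad\frac\varrho4,\qquad\frac{1-\varrho}4,\qquad\frac{1-\varrho}4.$$
The round carries Fisher information at most 3 about $\varrho$, and none about the other pairs. Moreover,
$$\mathbb E[Y\mid\sigma_i,\sigma_j]=v(\sigma_i+\sigma_j),\qquad v=\frac1{2(1+\varrho)}.$$
So the weights $(v,v,1-2v)$ give the true conditional law. Each of the events $\sigma_i=\sigma_j=\pm1$ has probability at least $1/4$. On each, the excess loss is at least the squared error of an estimate of $v$ from earlier rounds.

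The van Trees inequality (Gill & Levit, 1995) bounds the Bayes squared error from $n$ observations below by $(\mathbb Ev')^2/(n\,\mathbb EI+I_0)$. Here $I$ is the information in one observation, and $I_0$ is that of a smooth prior density vanishing at its endpoints. Use independent squared-cosine priors on the range of $\varrho$, which has length $3/(4m)$. Then $I_0=4\pi^2(4m/3)^2\le71m^2$ and $v'\le-2/9$. By Jensen's inequality in $n$, the average regret is at least
$$\frac12\sum_{t=1}^T\frac{4/81}{3(t-1)/m+71m^2}\ge\frac{2m}{243}\ln\Big(1+\frac{3T}{71m^3}\Big).$$
Since $m$ has order $N^2$, this proves part 3. □

*Proof of Corollary 5.* Constants here may depend on $d$ and $s$. Order the real Fourier basis $\varphi_1,\varphi_2,\dots$ by frequency. Give each pair $i\le j$ its own block of features, proportional to $(k^{-s/d}\varphi_k(z))_{k\ge1}$. These have bounded norm because $s>d/2$, and $\|\theta\|^2=O(N^2)$. Hadamard's inequality and comparison with an integral give
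$$\mathcal I_T\le N^2\sum_{k\ge1}\ln\Big(1+O\big(\gamma Tk^{-2s/d}/\epsilon\big)\Big)=O\big(N^2(\gamma T/\epsilon)^{d/(2s)}\big).$$
Take $\gamma=T^{-d/(d+s)}$ and $\epsilon=T^{-s/(d+s)}$ in (4) to obtain the upper bound.

For the lower bound, divide the torus into $m=h^{-d}$ cubes of side $h=1/\lceil T^{1/(d+s)}\rceil$. In cube $k$, place a rescaled smooth bump $\chi_k$ with values in $[0,1]$ and value 1 at the centre. Put $\zeta(z)=\sum_k\zeta_k\chi_k(z)$, whose $H^s$ norm is $O(h^{-s})$.

If $\kappa$ is a small multiple of $h^s$, the entries of $\kappa\operatorname{diag}(\zeta(z),1-\zeta(z))$ lie in the unit ball of $H^s$. Keep two experts awake and draw contexts uniformly from the centres. Then (18) applies, and $\kappa T/m$ is bounded below by a positive constant. The regret is therefore $\Omega(m)=\Omega(T^{d/(d+s)})$. □
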